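# A short proof of the stability criteria for a lexicographic integer problem with absolute-value criteria

Claude

*Autonomous unpublished manuscript*

**Abstract:** The lexicographic minimization of absolute values of linear functions over a finite set of integer points is considered. A short proof is given of the theorem of Emelichev, Gurevsky and Kuzmin that stability and strong stability of this problem are both equivalent to a collinearity condition. The proof uses one perturbation and no division into cases. Their criteria for the other three types of stability then follow by the parallelogram identity.

**Keywords:** lexicographic integer optimization, absolute values of linear functions, stability, strong stability, quasi-stability, strong quasi-stability, unalterability.

## 1. Introduction

The coefficients of a multicriteria model are seldom known exactly, so one wants to know how its optimal set responds to small errors in them. When the feasible set is finite, this comes down to whether new optima can appear and whether old ones can be lost. Five types of stability are commonly used to describe the possible answers (see, e.g., Emelichev et al., 2002; Sergienko and Shilo, 2003).

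Stability of lexicographic optima has been studied for several classes of combinatorial problems (see, e.g., Berdysheva and Emelichev, 1998; Gurevskii and Emelichev, 2009; Emelichev et al., 2012). For absolute values of linear functions, the Boolean case was treated by Emelichev and Gurevsky (2007). Emelichev, Gurevsky and Kuzmin (2010) characterized all five types for an arbitrary finite set of integer points. Their main theorem is Theorem 1 below, and their other two criteria are Theorems 2 and 3. We know of no proofs of these theorems other than the original ones.

This note proves the three theorems in full generality by a simpler argument. The statements are not new. We also take three ingredients from the 2010 paper: a generic row orthogonal to a given solution, the row of a later criterion as a direction of perturbation, and the proportionality of the criterion values at collinear solutions. The simplification comes from two changes.

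- The original proof of Theorem 1 builds different perturbations according to whether the minimum of the first criterion is zero. When it is not, the sign and length of the step must be adjusted and the effect estimated. We perturb only in the hyperplane orthogonal to the competing solution, so the value of that solution does not move. A single direction and a single exact identity then cover every instance and every step length.
- The original proofs of Theorems 2 and 3 rely on three further constructions. We replace them by adding the inequalities for two opposite perturbations. This is the classical use of the parallelogram identity to show that a quadratic form with a local maximum is negative semidefinite.

No result of the cited papers is used in the proofs.

## 2. Definitions and notation

Let $m\ge1$, $n\ge2$, and let $X\subset\mathbf Z^n$ with $1<|X|<\infty$. For a real $m\times n$ matrix $C$ with rows $C_1,\dots,C_m$, put

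$$f(x,C)=(|C_1x|,\dots,|C_mx|)^T .$$

The problem $Z^m(C)$ is to minimize $f(x,C)$ over $X$ in the lexicographic order $\prec$, in which two vectors are compared at the first coordinate where they differ. Let $L^m(C)$ be its set of optima, and let $L_1^m(C)$ be the set of minimizers of $|C_1x|$ on $X$. Since the order is total and $X$ is finite, $L^m(C)$ is a nonempty subset of $L_1^m(C)$ on which $f(\cdot,C)$ is constant.

We fix $C$ and abbreviate

$$c=C_1,\qquad L=L^m(C),\qquad L_1=L_1^m(C).$$

Let $\Omega(\varepsilon)$ be the set of $m\times n$ matrices all of whose entries are less than $\varepsilon$ in absolute value.

There are only finitely many strict inequalities of the form $|C_ix|<|C_iy|$ with $x,y\in X$. Hence we can fix $\varepsilon_0>0$ such that, for all $C'\in\Omega(\varepsilon_0)$, all $x,y\in X$ and all $i$,

$$|C_ix|<|C_iy|\ \Longrightarrow\ |(C_i+C_i')x|<|(C_i+C_i')y|. \tag{1}$$

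Taking $i=1$ gives

$$L^m(C+C')\subseteq L_1\qquad\text{for all } C'\in\Omega(\varepsilon_0). \tag{2}$$

We use two facts of linear algebra. First, if $ax=0$ for every row $a$ with $ay=0$, then $x$ is a multiple of $y$. Second, in a finite-dimensional real vector space, a finite union of proper subspaces has empty interior.

## 3. Stability and strong stability

The problem $Z^m(C)$ is *stable* if, for some $\varepsilon>0$,

$$L^m(C+C')\subseteq L\qquad\text{for all }C'\in\Omega(\varepsilon).$$

It is *strongly stable* if, for some $\varepsilon>0$,

$$L^m(C+C')\cap L\ne\emptyset\qquad\text{for all }C'\in\Omega(\varepsilon).$$

Define

$$V=\{y\in L_1:\ \exists x\in L\ \ \exists p\in\mathbf R\quad (x=py)\}.$$

Note that $L\subseteq V\subseteq L_1$.

**Theorem 1** *The following conditions on $Z^m(C)$, $m\ge1$, are equivalent:*

(i) *the problem is stable,*

(ii) *the problem is strongly stable,*

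(iii) $V=L_1$.

*Proof.* (i)⇒(ii). The set $L^m(C+C')$ is never empty.

(ii)⇒(iii). Suppose that $y\in L_1\setminus V$. Since $y\notin L$ and $f(\cdot,C)$ is constant on $L$, there is one index $k$ with $|C_kx|<|C_ky|$ for all $x\in L$. The row

$$b^0=c-\frac{cy}{C_ky}\,C_k$$

lies in the space of rows $H=\{b:\ by=0\}$. For $x\in L$ we have $|cx|=|cy|$, so

$$|b^0x-cx|=\frac{|C_kx|}{|C_ky|}\,|cx| .$$

The fraction is less than $1$, so $b^0x$ has the sign of $cx$ whenever $cx\neq0$. The same holds for every $b$ in a neighbourhood of $b^0$ in $H$.

No $x\in L$ is a multiple of $y$, so the subspaces $\{b\in H:\ bx=0\}$, $x\in L$, are proper in $H$. Choose $b$ in that neighbourhood and outside these subspaces. Then $bx\ne0$ and $(cx)(bx)\ge0$ for all $x\in L$, and therefore

$$|(c+tb)x|=|cx|+t|bx|>|cy|=|(c+tb)y|\qquad(x\in L,\ t>0). \tag{3}$$

Thus no element of $L$ remains optimal when $tb$ is added to the first row of $C$. As $t$ can be arbitrarily small, (ii) fails.

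(iii)⇒(i). Let $C'\in\Omega(\varepsilon_0)$ and $y\in L^m(C+C')$. By (2) and (iii), some multiple $x=py$ belongs to $L$. If $y\notin L$, then $|C_kx|<|C_ky|$ for some $k$. By (1) this inequality persists for $C+C'$, which forces $|p|<1$ and $f(y,C+C')\ne\mathbf 0$. Hence

$$f(x,C+C')=|p|\,f(y,C+C')\prec f(y,C+C'),$$

contrary to the optimality of $y$. So $y\in L$. ∎

Since (3) holds for every $t>0$, the proof also gives the following.

**Corollary 1** *If $Z^m(C)$ is not stable, there is a matrix $B$, zero outside its first row, such that $L^m(C+tB)\cap L=\emptyset$ for all $t>0$.*

## 4. Quasi-stability and unalterability

The problem $Z^m(C)$ is *quasi-stable* if, for some $\varepsilon>0$, we have $L\subseteq L^m(C+C')$ for all $C'\in\Omega(\varepsilon)$. It is *unalterable* if this holds with equality in place of inclusion.

Call $x\in L$ *persistent* if, for some $\varepsilon>0$, we have $x\in L^m(C+C')$ for all $C'\in\Omega(\varepsilon)$. Define

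$$W=\{x\in L:\ \forall y\in L_1\ \ \exists p\in[-1,1]\quad(x=py)\}.$$

**Lemma 1** *A solution $x\in L$ is persistent if and only if $x\in W$.*

*Proof.* Necessity. Let $x$ be persistent and let $y\in L_1$. Adding $\pm a$ to the first row of $C$, we obtain for every sufficiently small row $a$

$$|cx+ax|\le|cy+ay|,\qquad |cx-ax|\le|cy-ay| .$$

Square these inequalities, add them, and cancel $(cx)^2=(cy)^2$. The result is $|ax|\le|ay|$, and by homogeneity it holds for all rows $a$. The rows with $ay=0$ show that $x=py$ for some $p$, where we take $p=0$ if $y=\mathbf 0$. If $y\ne\mathbf 0$, the row $a=y^T$ shows that $|p|\le1$.

Sufficiency. Let $x\in W$ and $C'\in\Omega(\varepsilon_0)$, and take any $y\in L^m(C+C')$. By (2), $x=py$ with $|p|\le1$. No coordinate of $f(x,C+C')=|p|f(y,C+C')$ exceeds the corresponding coordinate of $f(y,C+C')$, so $x\in L^m(C+C')$. ∎

**Theorem 2** *The following conditions on $Z^m(C)$, $m\ge1$, are equivalent:*

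(i) *the problem is unalterable,*

(ii) *the problem is quasi-stable,*

(iii) $W=L$.

*Proof.* Since $L$ is finite, (ii) says that every $x\in L$ is persistent. Hence (ii)⇔(iii) by Lemma 1. Clearly (i)⇒(ii). Finally, (iii) gives $W\ne\emptyset$, whence $V=L_1$, and the problem is stable by Theorem 1. Stability and quasi-stability together give (i). ∎

## 5. Strong quasi-stability

The problem $Z^m(C)$ is *strongly quasi-stable* if at least one $x\in L$ is persistent.

**Theorem 3** *The problem $Z^m(C)$, $m\ge1$, is strongly quasi-stable exactly when $W\ne\emptyset$.*

*Proof.* By Lemma 1, $W$ is the set of persistent solutions. ∎

## 6. Conclusions

We have $W=L\Rightarrow W\ne\emptyset\Rightarrow V=L_1$. Theorems 1–3 therefore recover the scheme of Emelichev, Gurevsky and Kuzmin (2010):

$$\text{unalterable}\iff\text{quasi-stable}\ \Longrightarrow\ \text{strongly quasi-stable}\ \Longrightarrow\ \text{stable}\iff\text{strongly stable}.$$

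**Remark 1** *The proofs do not use integrality, so they apply to every nonempty finite set $X\subset\mathbf R^n$. The notions of stability depend only on the neighbourhoods of $C$, so any matrix norm may be used to define $\Omega(\varepsilon)$.*

## 7. Examples

The first two examples illustrate identity (3), with a positive and a zero minimum of the first criterion.

**Example 1** *Let $C$ be the $2\times2$ identity matrix and $X=\{(1,1)^T,(-1,1)^T,(1,2)^T\}$. Then $L_1=X$, and $L=V$ consists of the first two points. For $y=(1,2)^T$ we can take $b=b^0=(1,-\tfrac12)$. The perturbed first criterion has the values $1+t/2$, $1+3t/2$ and $1$ at the three points, so $y$ is the only optimum for every $t>0$.*

**Example 2** *Let $m=2$, $C_1=(0,0,0)$, $C_2=(0,0,1)$, and let $X=\{e^1,e^2,e^3\}$ be the standard basis of $\mathbf R^3$. Then $L_1=X$ and $L=V=\{e^1,e^2\}$. For $y=e^3$ the row $b^0$ is zero and there are no signs to preserve. With $b=(1,1,0)$ the perturbed first criterion has the values $t$, $t$ and $0$, so again $y$ is the only optimum.*

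The last example confirms the known fact that neither one-way implication in the scheme can be reversed.

**Example 3** *Let $m=n=2$, $C_1=(0,0)$ and $C_2=(1,1)$.*

- *For $X=\{(1,0)^T,(0,1)^T,(2,0)^T\}$ we have $V=L_1=X$ and $W=\emptyset$. The problem is stable but not strongly quasi-stable.*
- *For $X=\{(0,0)^T,(1,-1)^T\}$ we have $L=X$ and $W=\{(0,0)^T\}$. The problem is strongly quasi-stable but not quasi-stable.*
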